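# Optimal Reliability of Extrinsic Frame Localization: A Parity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rarely a common reference frame in $\mathbb R^3$ can be ill-conditioned when it is computed by linear consensus on randomly initialized auxiliary variables. The interaction graph is fixed and has a spanning tree, and all agents share one $C^1$ initialization and one readout. A scheme fails at level $\varepsilon$ if an error of size $\varepsilon$ in the consensus value can move the frame by a fixed amount or leave it undefined. The Gram–Schmidt scheme fails with probability of order $\varepsilon^2$. Group the root agents by their entries in the left null vector of the Laplacian. If every group has even size, no scheme has a better order. If some group is odd and none is a single agent, the optimal order is $\varepsilon^4$, attained with a state of dimension linear in the number of agents. If some group is a single agent, every power of $\varepsilon$ is attainable. On a connected undirected graph with $n\ge2$ agents, the optimal order is therefore $\varepsilon^2$ for even $n$ and $\varepsilon^4$ for odd $n$, and improving on $\varepsilon^2$ requires a state of dimension greater than $2n/5$.

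## 1. Introduction

Let $n$ rigid bodies move in space, each measuring its own velocity and the relative poses of its neighbors. Without a global coordinate system, they can recover their poses only up to a common transformation, so they must agree on a reference frame. In the extrinsic scheme of Tran and Ahn [1], the agents draw random matrices, run a linear consensus law on them, and orthonormalize the result. The scheme converges unless the consensus value is singular, which has probability zero. Near the singular set, however, a small error in the state produces a large error in the frame. This paper asks how unlikely that event can be made by choosing other auxiliary variables and another readout.

Related schemes for orientations appear in [2, 3]. Remark 2 of [1] observes that two columns suffice for orthonormalization, which leaves a singular set of codimension two. Topological reasons for such singularities are known. Eckmann [4] and Chichilnisky [5] ruled out continuous symmetric means on spheres by counting degrees; see also Weinberger [6]. Dym, Lawrence and Siegel [9] ruled out continuous rotational canonicalization of point clouds. The closest quantitative work is that of Ellis [7, 8], who studied singularities of location estimates for directional and axial data and gave topological lower bounds on the size of singular sets. Our lower bounds are in that spirit. To our knowledge, neither the parity effect below nor the optimal orders on a general graph have been identified before.

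The first contribution is a scheme whose failure probability is $O(\varepsilon^4)$ whenever an odd number of root agents share a consensus weight and no other root has that weight. It combines the symmetric product of spinors, familiar from Majorana [10], with Prony's method [11]. The second contribution is a pair of matching lower bounds, valid for every scheme with a common $C^1$ initialization and a common Borel readout. When the group sizes have no common factor, the classical degree count gives no obstruction, and we use a congruence modulo four. Third, we show that on connected undirected graphs the linear growth of the state is necessary. We also show that the parity effect persists for deterministic means of rotations. All bounds concern the order in $\varepsilon$ on a fixed graph, and their constants may grow quickly with $n$.

Section 2 formulates the problem. Section 3 presents the schemes and their analysis, and Section 4 proves the lower bounds. Section 5 gives examples, and Section 6 concludes.

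## 2. Preliminaries and Problem Formulation

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$ or on the poses. If $\det G>0$, then $\operatorname{pol}(G)=G(G^\top G)^{-1/2}\in SO(3)$. This map is smooth, and $\operatorname{pol}(RG)=R\operatorname{pol}(G)$ for $R\in SO(3)$.

### 2.1 Rotations and spinors

Identify $SU(2)$ with $S^3\subset\mathbb C^2$ through the first column, and let $r:S^3\to SO(3)$ be the double cover. Extend $r$ to nonzero $\psi\in\mathbb C^2$ by $r(\psi)=r(\psi/|\psi|)$. Then $r(-\psi)=r(\psi)$ and $r(U\psi)=r(U)r(\psi)$ for $U\in SU(2)$.

Let $W=\operatorname{Sym}^\ell\mathbb C^2$. The group $SU(2)$ acts unitarily on $W$ by $U^{(\ell)}(\psi_1\cdots\psi_\ell)=(U\psi_1)\cdots(U\psi_\ell)$. For rotations $R_i=r(\psi_i)$ with $|\psi_i|=1$, set
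$$\Phi(R_1,\dots,R_\ell)=\pm\,\psi_1\psi_2\cdots\psi_\ell\in W. \tag{1}$$
Up to sign, $\Phi$ is well defined, symmetric and Lipschitz. A product of nonzero linear forms is nonzero, so compactness gives $c\le|\Phi|\le C$.

If $\ell$ is **odd**, then $(-I)^{(\ell)}=-I$. Hence
$$\rho_0(r(U))A=UA\,(U^{(\ell)})^{-1} \tag{2}$$
is a well-defined representation of $SO(3)$ on $V_0=\operatorname{Hom}_{\mathbb C}(W,\mathbb C^2)$, which has real dimension $4(\ell+1)$. The rotation $r(A\Phi)$ does not depend on the sign of $\Phi$. Replacing $A$ by $\rho_0(R)A$ and every $R_i$ by $RR_i$ multiplies it on the left by $R$.

### 2.2 Graph theory

Agent $i$ measures and receives data from the agents in $\mathcal N_i$. Let $L$ be the Laplacian of this graph $\mathcal G$.

**Assumption 1.** $\mathcal G$ is fixed and has a spanning tree, that is, information from some agent reaches all the others.

There is then a unique row vector $w\ge0$ with $wL=0$ and $\sum w_i=1$, and $e^{-Lt}\to\mathbf 1w$ exponentially [13]. Agents with $w_i>0$ are called *roots* and are numbered $1,\dots,N$. A *class* is a maximal set of roots with equal $w_i$. The graph has

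- **type I** if every class has even size;
- **type II** if some class has odd size and no class has size one;
- **type III** if some class has size one.

### 2.3 Problem formulation

Agent $i$ has pose $T_i=(R_i,p_i)\in SE(3)$. It measures its body velocities $v_i,\omega_i$ and, for $j\in\mathcal N_i$, the quantities $R_{ij}=R_i^\top R_j$ and $p_{ij}=R_i^\top(p_j-p_i)$.

**Definition 1.** An *extrinsic scheme* consists of:

1. a continuous orthogonal representation $\rho$ of $SO(3)$ on a Euclidean space $V\ne0$;
2. a $C^1$ initialization $\nu:[-1,1]^m\to V$;
3. a Borel readout $\Pi$ from an invariant Borel subset of $V$ to $SO(3)$, with $\Pi(\rho(R)s)=R\,\Pi(s)$.

**Assumption 2.** All agents use the same scheme, which may depend on $\mathcal G$. They draw independent uniform seeds $\xi_i\in[-1,1]^m$.

Starting from $Q_i(0)=\nu(\xi_i)$ and $q_i(0)=0$, agent $i$ runs
$$\begin{aligned}
\dot Q_i&=-\rho_*(\omega_i^\wedge)Q_i+\sum_{j\in\mathcal N_i}\big(\rho(R_{ij})Q_j-Q_i\big),\\
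\dot q_i&=-\omega_i\times q_i-v_i+\sum_{j\in\mathcal N_i}\big(R_{ij}q_j+p_{ij}-q_i\big),
\end{aligned}\tag{3}$$
where $\rho_*$ is the derivative of $\rho$ and $\omega^\wedge y=\omega\times y$. Its estimate $\hat T_i$ is given by $\hat R_i^\top=\Pi(Q_i)$ and $\hat p_i=-\hat R_iq_i$. The linear law of [1] is the case $V=\mathbb R^{3\times3}$.

As in [1], $S_i=\rho(R_i)Q_i$ satisfies $\dot S_i=\sum_{j\in\mathcal N_i}(S_j-S_i)$, and $R_iq_i+p_i$ satisfies the same equation. Therefore
$$T_i\hat T_i^{-1}=\big(\Pi(S_i),\,R_iq_i+p_i\big),\qquad S_i(t)\to S_c=\sum_{i=1}^Nw_i\,\rho(R_i(0))\,\nu(\xi_i). \tag{4}$$
The translation in (4) always converges, so only the rotation needs study.

**Definition 2.** A point $s\in V$ is *$\varepsilon$-fragile* if the open ball of radius $\varepsilon$ about $s$ contains a point where $\Pi$ is undefined, or two points with $\|\Pi(s')-\Pi(s'')\|>1/2$. These points form an open invariant set $\mathcal F_\varepsilon$. Put
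$$\operatorname{Fail}(\varepsilon)=\sup_{R_1(0),\dots,R_n(0)}\Pr(S_c\in\mathcal F_\varepsilon),\qquad 0<\varepsilon\le1 .$$

Since $\rho$ is orthogonal, $\varepsilon$ can represent any error in an agent's state, such as rounding or stopping the consensus early.

**Problem 1.** Under Assumptions 1 and 2, find the best attainable order of $\operatorname{Fail}(\varepsilon)$ as $\varepsilon\to0$.

## 3. Frame Localization with Optimal Failure Probability

In Sections 3.1 and 3.2, $R_i$ stands for $R_i(0)$ unless a time is displayed.

### 3.1 Proposed estimation laws

**Gram–Schmidt scheme** [1, Remark 2]. Let $V=\mathbb R^{3\times2}$, with rotations acting on the left, and let the six seeds be the entries of the initial matrix. When $z_1\times z_2\ne0$, let $\Pi([z_1,z_2])$ be the rotation whose first and third columns are the normalizations of $z_1$ and $z_1\times z_2$.

**Moment blocks.** A block uses one scalar seed $\eta$ and has state space $\mathbb R^{2N}\oplus(\mathbb R^{3\times3})^N$, of dimension $11N$. Rotations act trivially on the first summand and on the left on the second. The initial value is $\big((\eta^k)_{0\le k<2N},(\eta^kI_3)_{0\le k<N}\big)$, so the consensus value consists of
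$$b_k=\sum_iw_i\eta_i^k,\qquad B_k=\sum_iw_i\eta_i^kR_i .$$
Data $(\hat b,\hat B)$ are decoded by Prony's method:

1. Form $\hat H=(\hat b_{j+k})_{0\le j,k<N}$ and solve $\hat H\hat a=-(\hat b_N,\dots,\hat b_{2N-1})^\top$.
2. Find the roots $\hat\eta_i$ of $\hat P(z)=z^N+\sum_{k<N}\hat a_kz^k$.
3. Solve $\sum_i\hat\eta_i^k\hat w_i=\hat b_k$ and $\sum_i\hat\eta_i^k\hat G_i=\hat B_k$ for $0\le k<N$. Return the pairs $(\hat w_i,\tilde R_i)$, where $\tilde R_i=\operatorname{pol}(\hat G_i)$.

The output is undefined unless $\hat H$ is invertible, the roots are real and distinct, and every $\det\hat G_i>0$.

Fix a class $\mathcal C$ of size $\ell$, and run $J$ blocks with independent seeds. Decode the block with the largest $\lambda_{\min}(\hat H)$, taking the first in case of a tie. Retain the $\tilde R_i$ for which $\hat w_i$ is strictly closer to the weight of $\mathcal C$ than to any other class weight. The output is undefined unless exactly $\ell$ rotations are retained.

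**Selection scheme (type III).** Given an integer $k\ge1$, take $\ell=1$ and $J=4k+1$, and output the retained rotation. Here $\dim V\le55kN$.

**Spinor scheme (type II).** Take $\ell$ odd and $J=17$. Append the summand $V_0$ of (2), with $4(\ell+1)$ further seeds as the orthonormal coordinates of its initial value. If $\hat A$ is this component of the state and $\hat\Phi$ is (1) evaluated at the retained rotations, output
$$\Pi=r(\hat A\hat\Phi), \tag{5}$$
provided $\hat A\hat\Phi\neq0$. Here $\dim V=187N+4(\ell+1)\le200N$.

All three readouts are Borel and equivariant. The last two use the list of weights, but no agent needs to know its own weight. On an undirected graph they need only $n$.

The point of (5) is that normalizing a vector of $\mathbb C^2$ fails only in codimension four. A rotation acts on such a vector only up to sign, so (3) cannot transport it. For odd $\ell$, it can transport the matrix $A$.

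### 3.2 Analysis

**Lemma 3.1.** *For one block, let $H=(b_{j+k})_{0\le j,k<N}$ and $h=\lambda_{\min}(H)$. Then $0<h\le1$ almost surely, and $\mathbb E\,h^{-\gamma}<\infty$ for $0<\gamma<1/2$. If the data differ from $(b,B)$ by at most $\varepsilon\le h^2/C$, then decoding is defined and, after reordering,*
$$|\hat w_i-w_i|+\|\tilde R_i-R_i\|\le C\varepsilon/h^2 .$$

*Proof.* Put $P(z)=\prod_i(z-\eta_i)=z^N+\sum_{k<N}a_kz^k$ and $\delta=\min_i|P'(\eta_i)|$. Let $\Omega=(\eta_i^k)_{k,i}$ be the $N\times N$ Vandermonde matrix. The rows of $\Omega^{-1}$ are the coefficient vectors of $P(z)/((z-\eta_i)P'(\eta_i))$. The polynomials $P(z)/(z-\eta_i)$ are monic with bounded coefficients, so $c/\delta\le\|\Omega^{-1}\|\le C/\delta$. Since $H=\Omega\operatorname{diag}(w_1,\dots,w_N)\Omega^\top$,
$$c\delta^2\le h\le C\delta^2 .$$
Also $h\le b_0=1$, and $|\eta_i-\eta_j|\ge2^{-N}\delta$ for $i\ne j$. Conditioning on $\eta_i$ shows that $\mathbb E\prod_{j\ne i}|\eta_i-\eta_j|^{-2\gamma}<\infty$ when $2\gamma<1$. This proves the moment bound.

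The identities $\sum_iw_i\eta_i^jP(\eta_i)=0$ give $Ha=-(b_N,\dots,b_{2N-1})^\top$. As $\|\hat H-H\|\le N\varepsilon\le h/2$, we obtain $|\hat a-a|\le C\varepsilon/\delta^2$.

We may assume $\varepsilon>0$. Set $t=C_1\varepsilon/\delta^3$. For any fixed $C_1$, a large enough constant in the hypothesis makes $t$ an arbitrarily small multiple of $\delta$. The values $P(\eta_i\pm t)$ then have opposite signs and modulus at least $2^{-N}t\delta$. For large $C_1$, this exceeds $|\hat P-P|$ on $[-2,2]$. Hence $\hat P$ has a root in each of the $N$ disjoint intervals $(\eta_i-t,\eta_i+t)$.

The new Vandermonde matrix is within $Ct$ of $\Omega$, so its inverse has norm at most $C/\delta$. The solutions in step 3 therefore differ from $w_i$ and $w_iR_i$ by at most $C(\varepsilon+t)/\delta\le C\varepsilon/\delta^4$. Smoothness of $\operatorname{pol}$ finishes the proof. ∎

**Theorem 3.1.** *Under Assumptions 1 and 2, let $\kappa=2$ for the Gram–Schmidt scheme on any graph, $\kappa=4$ for the spinor scheme on a graph of type II, and $\kappa=k$ for the selection scheme on a graph of type III. For all initial poses there is a random variable $K$ with $\Pr(K>t)\le Ct^{-\kappa}$ such that, almost surely,*
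$$|s-S_c|\le1/K\ \Longrightarrow\ \Pi(s)\text{ is defined and }\|\Pi(s)-\Pi(S_c)\|\le K|s-S_c|. \tag{6}$$
*Consequently $\operatorname{Fail}(\varepsilon)\le C\varepsilon^\kappa$.*

*Proof.* By (6), $S_c\notin\mathcal F_\varepsilon$ when $K\varepsilon\le1/4$. So the last claim follows from the first.

*Gram–Schmidt.* The matrix $S_c=[z_1,z_2]$ has bounded support and bounded density, uniformly in the poses. Thus (6) holds with $K=C/|z_1\times z_2|$, and
$$\Pr(|z_1\times z_2|\le u)\le C\int_{|z_1|\le C}\frac{u^2}{|z_1|^2}\,dz_1\le Cu^2 .$$

*The other two schemes.* Let $h_*$ be the largest value of $h$ among the $J=4\kappa+1$ blocks. By Lemma 3.1, Markov's inequality and independence, $\Pr(h_*<u)\le Cu^{\gamma J}$ for each $\gamma<1/2$. Choosing $\gamma J>2\kappa$ gives
$$\mathbb E\,h_*^{-2\kappa}<\infty. \tag{7}$$

Suppose $\varepsilon=|s-S_c|\le h_*^2/C$. The chosen block has $h\ge h_*-2N\varepsilon\ge h_*/2$. By Lemma 3.1, the retained rotations are those of $\mathcal C$, each with error at most $C\varepsilon/h_*^2$. For the selection scheme we can thus take $K=C/h_*^2$, and (7) gives its tail bound.

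For the spinor scheme, let $\Phi$ be (1) evaluated at $(R_i)_{i\in\mathcal C}$. Let $A_c=\sum_iw_i\rho_0(R_i)A_i$, where the $A_i$ are the initial values in $V_0$. With suitable signs,
$$|\hat A\hat\Phi-A_c\Phi|\le C\varepsilon/h_*^2 .$$
Since $|A_c\Phi|$ is bounded, (6) holds with $K=C/(h_*^2|A_c\Phi|)$.

Write $R_1=r(U_1)$. The contribution of agent 1 to $A_c\Phi$ is $w_1U_1A_1\Phi'$, where $|\Phi'|=|\Phi|\ge c$. The real linear map $A_1\mapsto A_1\Phi'/|\Phi'|$ has orthonormal rows, so this contribution has a uniformly bounded density on $\mathbb C^2$. The other contributions are independent of it. Hence $\Pr(|A_c\Phi|\le u)\le Cu^4$. Finally, $A_c\Phi$ is independent of $h_*$, so (7) gives
$$\Pr(K>t)\le Ct^{-4}\,\mathbb E\,h_*^{-8}\le Ct^{-4}.\qquad∎$$

**Corollary 1.** *In the setting of Theorem 3.1, let $\lambda>0$ be smaller than the real part of every nonzero eigenvalue of $L$. Almost surely, all $T_i(t)\hat T_i(t)^{-1}$ converge exponentially to one constant $T_c=(R_c,q_c)$. For $0<\theta\le1$, outside an event of probability at most $C\theta^{-\kappa}e^{-\kappa\lambda t_0}$, all estimates are defined and satisfy $\|R_i(t)\hat R_i(t)^\top-R_c\|\le\theta$ for all $t\ge t_0$.*

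*Proof.* We have $|S_i(t)-S_c|\le Ce^{-\lambda t}$ with a deterministic constant. Apply (4) and (6). ∎

**Remark 1.** The Gram–Schmidt scheme has $\operatorname{Fail}(\varepsilon)\ge c\varepsilon^2$ on every graph. Indeed, when all $R_i=I$, the density of $S_c$ is bounded below near zero, and the rank-one matrices form a submanifold of codimension two.

## 4. Limits of Extrinsic Frame Localization

### 4.1 Size of the exceptional set

Let $X=(SO(3)\times[-1,1]^m)^N$, with $m\ge0$. Give $X$ its ambient Euclidean metric and the product $\mu$ of the Haar and uniform probability measures. Let $\Gamma$ be a group of permutations of the $N$ factors, and let $SO(3)$ act on the left on all orientations.

A *frame map* on an invariant set is a continuous, $\Gamma$-invariant, $SO(3)$-equivariant map to $SO(3)$. We consider two cases:

- **(a)** Every orbit of $\Gamma$ on $\{1,\dots,N\}$ has even size. Set $k=2$.
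- **(b)** The orbit sizes have a common divisor greater than one, or every index is moved by a transposition in $\Gamma$. Set $k=4$.

For the following construction assume $m\ge N+4$. Let $\mathrm{St}$ be the manifold of orthonormal $N$-tuples $(u_1,\dots,u_N)$ in $\mathbb R^m$, which is 3-connected. On $M=SO(3)^N\times\mathrm{St}$, let $SO(3)$ act on the orientations and let $\Gamma$ permute the pairs $(R_i,u_i)$. This action is free, so the quotient is a closed manifold. Triangulate the quotient smoothly, and let $M_k\subset M$ be the preimage of its $k$-skeleton.

**Lemma 4.1.** *In cases (a) and (b), there is no frame map on $M_k$.*

*Proof.* Suppose $f$ is one. By Lemma A.1, $\pi_1(M_k)=\pi_1(M)=(\mathbb Z/2)^N$. Let $\alpha_i\in\mathbb Z/2$ be the image under $f$ of the $i$-th generator. Invariance makes $\alpha_i$ constant on each orbit of $\Gamma$. Rotating all agents together through a full turn gives a loop representing the sum of the generators. By equivariance, its image is noncontractible. Thus
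$$\textstyle\sum_i\alpha_i=1\pmod 2, \tag{8}$$
which is impossible in case (a).

In case (b), let $\tilde M=(S^3)^N\times\mathrm{St}$, and let $\tilde M_4$ be the preimage of $M_4$. By Lemma A.1, $\tilde M_4$ is simply connected and $H_3(\tilde M_4)=H_3(\tilde M)=\mathbb Z^N$. Lift $f$ to $\phi:\tilde M_4\to S^3$. Negating the $i$-th spinor multiplies $\phi$ by $(-1)^{\alpha_i}$. By connectedness, $\phi$ is $SU(2)$-equivariant, and each element of $\Gamma$ multiplies $\phi$ by a constant sign.

Let $d_i\in\mathbb Z$ be the degree of $\phi$ on the $i$-th generator of $H_3$. The antipodal map of $S^3$ has degree one, so $d_i$ is constant on orbits of $\Gamma$. Restricting $\phi$ to an $SU(2)$-orbit gives $\sum_id_i=1$. This excludes a common divisor of the orbit sizes.

It remains to treat the transposition hypothesis. By (8), we may relabel so that $\alpha_1=1$ and $(1\,2)\in\Gamma$. In particular, $d_1=d_2$.

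*First, $d_1$ is odd.* For fixed $u\in\mathrm{St}$, the map $g_1(y)=(y,1,\dots,1;u)$ intertwines $y\mapsto-y$ with negation of the first spinor. Deform it equivariantly into $\tilde M_4$ by Lemma A.1. Then $\phi\circ g_1$ is an odd map of degree $d_1$. Comparing it with the identity in Lemma A.2 shows that $d_1$ is odd.

*Second, $2d_1$ is divisible by four.* Consider the transformation
$$\Theta(y_1,y_2,y_3,\dots;u_1,u_2,u_3,\dots)=(y_2,-y_1,y_3,\dots;u_2,u_1,u_3,\dots).$$
It has order four, preserves $\tilde M_4$, and satisfies $\phi\circ\Theta=\pm\phi$. Define $\beta:S^3\to S^3$ by $\beta(z,z')=(z^2,z'^2)/|(z^2,z'^2)|$. This map has degree four, and $\beta(\mathrm iy)=-\beta(y)$.

Place $\mathbb C^2$ in $\mathbb R^m$, and choose orthonormal vectors $e,u_3,\dots,u_N$ perpendicular to it. Put
$$g_2(y)=\Big(y,\ \mathrm iy,\ 1,\dots,1;\ \tfrac{e+\beta(y)}{\sqrt2},\ \tfrac{e-\beta(y)}{\sqrt2},\ u_3,\dots,u_N\Big).$$
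Then $g_2(\mathrm iy)=\Theta g_2(y)$. After an equivariant deformation of $g_2$ into $\tilde M_4$, the map $g=\phi\circ g_2$ has degree $d_1+d_2=2d_1$ and satisfies $g(\mathrm iy)=\pm g(y)$ with a fixed sign. Apply Lemma A.2, comparing $g$ with a constant map if the sign is plus and with $\beta$ if it is minus. Either way $2d_1\equiv0\pmod4$, which contradicts the oddness of $d_1$. ∎

The next proof uses a random choice of position, in the manner of Federer and Fleming [12]. Write $Z^\varepsilon$ for the open $\varepsilon$-neighborhood of $Z$ in $X$.

**Theorem 4.1.** *Let $m\ge0$, and assume (a) or (b). If $Z\subset X$ is invariant under $SO(3)\times\Gamma$ and there is a frame map on $X\setminus Z$, then*
$$\mu(Z^\varepsilon)\ge c\,\varepsilon^k\qquad(0<\varepsilon\le1),$$
*where $c>0$ depends only on $N$ and $m$.*

*Proof.* Adding unused seed coordinates does not change $\mu(Z^\varepsilon)$, so assume $m\ge N+4$. Choose $(Y_1,Y_2)$ uniformly in the Frobenius unit ball of $\mathbb R^{3\times m}\times\mathbb R^{m\times m}$. Define $\tau:M\to X$ by
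$$\tau\big((R_i,u_i)_i\big)=\big(R_i\exp((Y_1u_i)^\wedge),\ Y_2u_i\big)_i .$$
This map commutes with both group actions, and its Lipschitz constant is bounded by a deterministic $\Lambda$.

Fix $x\in M$. Since the $u_i$ are orthonormal, $(Y_1u_i,Y_2u_i)_i$ is an orthogonal projection of a uniform point in a ball, so it has bounded density. The exponential map is a diffeomorphism on a neighborhood of the closed unit ball of $\mathbb R^3$. Hence the law of $\tau(x)$ is at most $C\mu$, uniformly in $x$.

The set $M_k$ is swept out by the orbits through finitely many smooth simplices of dimension at most $k$. We can therefore choose at most $C\varepsilon^{-k}$ points $x_j$ whose orbits come within distance less than $\varepsilon/\Lambda$ of every point of $M_k$.

By Lemma 4.1, $\tau(M_k)$ always meets $Z$, since otherwise the frame map could be composed with $\tau$. By invariance, some $\tau(x_j)$ then lies in $Z^\varepsilon$. The union bound gives $1\le C\varepsilon^{-k}\mu(Z^\varepsilon)$. ∎

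To apply this to readouts that need not be continuous, we smooth them.

**Lemma 4.2.** *For every scheme and every $\varepsilon>0$, there is a continuous equivariant map $\Pi_\varepsilon:V\setminus\mathcal F_\varepsilon\to SO(3)$.*

*Proof.* Extend $\Pi$ by zero and average it over the $\varepsilon$-ball about $s$. The average is continuous and equivariant in $s$. For $s\notin\mathcal F_\varepsilon$, it lies within $1/2$ of the rotation $\Pi(s)$ in operator norm, so its determinant is positive. Apply $\operatorname{pol}$. ∎

**Corollary 2.** *Under Assumptions 1 and 2, every extrinsic scheme has $\operatorname{Fail}(\varepsilon)\ge c\varepsilon^2$ on a graph of type I and $\operatorname{Fail}(\varepsilon)\ge c\varepsilon^4$ on a graph of type II. Here $c$ depends on the scheme and the graph.*

*Proof.* Let $\Gamma$ consist of all permutations that preserve each class. Type I gives case (a), and type II gives case (b). Formula (4) defines a $\Gamma$-invariant equivariant map $S_c:X\to V$, which is $\Lambda$-Lipschitz for some $\Lambda\ge1$. Then $\Pi_\varepsilon\circ S_c$ is a frame map outside $Z=S_c^{-1}(\mathcal F_\varepsilon)$. Moreover, $Z^{\varepsilon/\Lambda}\subset S_c^{-1}(\mathcal F_{2\varepsilon})$. For $\varepsilon\le1/2$, Fubini's theorem and Theorem 4.1 give
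$$\operatorname{Fail}(2\varepsilon)\ge\mu(Z^{\varepsilon/\Lambda})\ge c(\varepsilon/\Lambda)^k.\qquad∎$$

Theorem 3.1 and Corollary 2 solve Problem 1 for every graph with a spanning tree.

**Remark 2.** Definition 1 allows a readout that decodes the seeds and elects a leader from them, so Corollary 2 covers such rules. It does not cover preassigned identifiers or discontinuous initializations such as random bit strings. These allow a leader to be chosen by other means.

### 4.2 Dimension of the auxiliary state

**Theorem 4.2.** *Let $\mathcal G$ be connected and undirected. Under Assumption 2, every extrinsic scheme with $\dim V\le2n/5$ has $\operatorname{Fail}(\varepsilon)\ge c\varepsilon^2$.*

*Proof.* Here $N=n$ and $w_i=1/n$. Let $D=\dim V$ and $\chi(R,\xi)=\rho(R)\nu(\xi)$. Let $E$ be the span of the differences of values of $\chi$, which is an invariant subspace. The domain of $\chi$ has connected dense interior, so the images of $d\chi$ at interior points span $E$. Choose $D$ interior points at which these images already span $E$.

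Let $G$ be the half-turn about the third axis. Place $D$ agents at the chosen points and $D$ agents at their images under $G$. Place the remaining $n'=n-2D\ge D/2$ agents at the images of one interior point under the rotations through $2\pi j/n'$, $0\le j<n'$, about that axis.

The irreducible components of $\rho$ have dimension at most $D$. Rotation about the axis therefore acts with integer frequencies of modulus at most $(D-1)/2<n'$. Summing over the last $n'$ agents cancels every nonzero frequency. The consensus value $s_0$ of this configuration is thus fixed by $\rho(G)$.

At this configuration, $S_c:X\to s_0+E$ is a $C^1$ submersion. Its law under $\mu$ therefore dominates a positive multiple of Lebesgue measure on a ball of some radius $2r_0\le1$ about $s_0$ in $s_0+E$.

Split $E=E_+\oplus E_-$ into the eigenspaces of $\rho(G)$. Choose $y$ and $Y$ independently and uniformly in the $r_0$-balls of $E_+$ and $\operatorname{Hom}(\mathbb R^3,E_-)$. Set
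$$\tau(z)=s_0+y+Yz,\qquad z\in S^2 .$$
Then $\tau$ is 1-Lipschitz and $\tau(-z)=\rho(G)\tau(z)$. For each $z$, the law of $\tau(z)$ is at most $C$ times that of $S_c$.

The image of $\tau$ must meet $\mathcal F_\varepsilon$. Otherwise $f=\Pi_\varepsilon\circ\tau$ is continuous on $S^2$, with $f(-z)=Gf(z)$. A lift $\tilde f:S^2\to S^3$ then satisfies $\tilde f(-z)=U\tilde f(z)$ for a fixed lift $U$ of $G$. Applying this twice gives $U^2=I$, whereas both lifts of a half-turn square to $-I$.

A union bound over an $\varepsilon$-net of $S^2$ now gives $1\le C\varepsilon^{-2}\operatorname{Fail}(2\varepsilon)$. ∎

### 4.3 Relation to deterministic rotation averaging

The parity effect does not come from the random seeds. In this subsection $m=0$, $N=n$, and $\Gamma$ is the full symmetric group.

**Corollary 3.** *For odd $n\ge3$, there is a smooth frame map $F$ on $SO(3)^n\setminus Z$, where $Z$ is an invariant real algebraic set of codimension four, with $F(R,\dots,R)=R$ for all $R$. No frame map exists outside an invariant algebraic set of codimension at least five for such $n$, or of codimension at least three for even $n$.*

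*Proof.* An algebraic subset of codimension at least $k+1$ has $\mu(Z^\varepsilon)=O(\varepsilon^{k+1})$ [16]. Theorem 4.1 therefore gives both negative statements.

For existence, take $\ell=n$ in Section 2.1. By Hilbert's finiteness theorem for compact groups, the symmetric equivariant polynomial maps $SO(3)^n\to V_0$ form a finitely generated module over the invariant polynomials. Let $A^1,\dots,A^s$ be generators.

Let $\mathcal U$ be the set of configurations whose multiset $\{R_i\}$ is preserved by no nontrivial rotation. A nontrivial rotation acts freely on $SO(3)$, so if it preserves the multiset, its order $j$ divides $n$ and $j\ge3$. Such a configuration is specified by an axis, $n/j$ rotations, and finitely many choices. The complement of $\mathcal U$ is thus closed and semialgebraic, of dimension at most $n+2\le3n-4$.

At $x\in\mathcal U$, the stabilizer in $SO(3)\times\Gamma$ acts trivially on $V_0$. Every element of $V_0$ is therefore the value at $x$ of a continuous symmetric equivariant map on the orbit of $x$. Polynomial approximation followed by averaging over the group shows that the $A^j(x)$ span $V_0$.

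Put $A_t=\sum_jt_jA^j$. For either local sign of $\Phi$, the map $(t,x)\mapsto A_t(x)\Phi(x)\in\mathbb C^2$ is a submersion over $\mathcal U$. By Sard's theorem, for almost every $t$ zero is a regular value of $A_t\Phi$ on $\mathcal U$. Also, $A_t\Phi\ne0$ at $(I,\dots,I)\in\mathcal U$ for almost every $t$.

Fix such a $t$. The function $|A_t\Phi|^2$ is an invariant polynomial in the entries of the $R_i$, because $\psi_i\psi_i^*$ is affine in $R_i$. Its zero set $Z$ has codimension at least four, hence exactly four by the first paragraph. Outside $Z$, the map $r(A_t\Phi)$ is a smooth frame map. Multiplying it on the right by the inverse of its value at $(I,\dots,I)$ gives $F$. ∎

## 5. Examples

The table lists the optimal orders on several networks.

| Graph | Class sizes | Optimal order of $\operatorname{Fail}(\varepsilon)$ |
|---|---|---|
| Connected undirected, $n$ even | $n$ | $\varepsilon^2$ |
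| Connected undirected, $n\ge3$ odd | $n$ | $\varepsilon^4$ |
| Five-agent digraph below | $2,\,3$ | $\varepsilon^4$ |
| A single root | $1$ | every power attainable |

On the undirected four-cycle simulated in [1], the Gram–Schmidt order cannot be improved. On a five-cycle it can, and the optimal order is $\varepsilon^4$.

For the third row, take $\mathcal N_1=\{2,3,4,5\}$, $\mathcal N_2=\{3,4,5\}$, $\mathcal N_3=\mathcal N_4=\{1\}$ and $\mathcal N_5=\{2\}$. Then $w=(1,1,2,2,2)/8$. The degree equation $2d_1+3d_3=1$ has integer solutions, so the classical count gives no obstruction. The lower bound comes from the congruence modulo four in Lemma 4.1.

## 6. Conclusion

For extrinsic schemes with a common $C^1$ initialization and a common readout, the optimal order of the failure probability is determined by the multiplicities of the positive consensus weights. It is $\varepsilon^2$ on graphs of type I and $\varepsilon^4$ on graphs of type II, while every power is attainable on graphs of type III. On connected undirected graphs with an odd number $n\ge3$ of agents, the least state dimension that achieves the optimal order lies between $2n/5$ and $200n$. The dependence of the constants on $n$, and the corresponding classification for $SO(d)$ with $d>3$, are left for future work.

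## Appendix A. Topological Tools

Both lemmas are standard; see [14, Chapter 4] and [15, Chapter II].

**Lemma A.1.** *Let $\mathcal E$ be a connected manifold that is a fibre bundle over a triangulated manifold, and let $\mathcal E_k$ be the preimage of the $k$-skeleton, $k\ge2$. Then the pair $(\mathcal E,\mathcal E_k)$ is $k$-connected. In particular, inclusion induces isomorphisms on $\pi_j$ and $H_j$ for $j<k$.*

*Suppose also that a finite group acts on $\mathcal E$, preserves $\mathcal E_k$, and freely permutes the cells of a CW complex of dimension at most $k$. Then every equivariant map from that complex to $\mathcal E$ is equivariantly homotopic to a map into $\mathcal E_k$.*

The first part follows from cellular approximation and homotopy lifting. For the second, compress one cell from each orbit, in order of dimension, and extend by the group action.

**Lemma A.2.** *Let the group of $j$-th roots of unity act on $S^3\subset\mathbb C^2$ by scalar multiplication, and on a second copy of $S^3$ through a homomorphism to $\{\pm I\}$. Any two continuous equivariant maps from the first sphere to the second have degrees congruent modulo $j$.*

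The target is 2-connected, so the maps can be made to agree on the 2-skeleton of an invariant triangulation. Both actions preserve orientation, so the $j$ translates of each 3-cell contribute equally to the difference of the degrees.
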